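# Sharp Dimension Bounds for Solution Sets of Vector Quasi Variational Inequalities with α-Hölder Constraint Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

A local error bound for set-valued vector quasi variational inequality problems is known when the union of the criteria is strongly monotone and the constraint map is locally $\alpha$-Hölder at a solution, with $\alpha>2$. We determine how badly the resulting local uniqueness can fail for smaller exponents. In $\mathbb R^n$, $n\ge2$, under the same monotonicity assumption, the solutions at which the constraint map is locally $\alpha$-Hölder form a countable set if $\alpha>2$, and a set of topological dimension less than $(n-1)/\alpha$ if $1<\alpha\le2$. For $1<\alpha\le 2$ and every positive integer $k<(n-1)/\alpha$, we construct a problem whose solution set is a topological $k$-cube. Its operator is the identity, its constraint map is Lipschitz and is $\alpha$-Hölder at every solution, and the error bound fails at all solutions but one. In particular, for $\alpha=2$ an arc of such solutions can occur exactly when $n\ge4$. We also find the sharp bound when $m<n$ criteria are only assumed to be strongly monotone separately. The examples rest on an embedding of snowflaked cubes in Euclidean space of the least possible dimension.

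## Keywords

Set-Valued Vector Quasi Variational Inequality Problem, Error Bounds, $\alpha$-Hölder Map, Topological Dimension, Snowflake Embedding

## 1. Introduction

Let $K:\mathbb R^n\rightrightarrows\mathbb R^n$ have closed convex values, and let $F_1,\dots,F_m:\mathbb R^n\rightrightarrows\mathbb R^n$ have nonempty compact convex values. Write
$$\mathcal K=\{x\mid x\in K(x)\},\qquad F^u(x)=\bigcup_{i=1}^mF_i(x).$$
A point $x^*\in\mathcal K$ solves the *set-valued vector quasi variational inequality (SVQVI) problem* if some $f_i\in F_i(x^*)$, $i=1,\dots,m$, satisfy
$$\big(\langle f_1,y-x^*\rangle,\dots,\langle f_m,y-x^*\rangle\big)\notin-\operatorname{int}\mathbb R^m_+,\qquad\forall y\in K(x^*).$$
The map $K$ is *locally $\alpha$-Hölder* at $x^*$ if there are $\delta,L>0$ such that
$$\operatorname{dist}(y,K(x))\le L\|x-x^*\|^\alpha,\qquad\forall x\in B(x^*,\delta),\ \forall y\in K(x^*)\cap B(x^*,\delta).\tag{1}$$
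We write $S$ for the solution set and $S_\alpha$ for the set of solutions at which $K$ is locally $\alpha$-Hölder. The constants in (1) may depend on the solution.

For constant $K$, error bounds in terms of gap functions were studied by Li and Mastroeni [1] and by Charitha *et al.* [2]. Aussel *et al.* [3] used condition (1) to obtain error bounds for scalar quasi variational inequalities, and Gupta and Mehra [4] carried this over to the SVQVI. Their Theorem 5.1 assumes that $F^u$ is strongly monotone with modulus $\mu$ and bounded by $M$ near a solution $x^*$, and that (1) holds with $\alpha>2$. For a suitable regularized gap function $g_\theta$, it gives
$$\|x-x^*\|\le C\sqrt{g_\theta(x)},\qquad\forall x\in K(x^*)\cap B(x^*,\delta).\tag{2}$$
Thus $x^*$ is isolated among the solutions lying in $K(x^*)$. The theorem also requires $ML\delta^{\alpha-2}<\mu$, which for $\alpha>2$ is achieved by shrinking $\delta$.

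The exponent $2$ reflects the $1/2$-Hölder dependence of the solution of a strongly monotone variational inequality on its feasible set; see Yen [5]. However, any exponent above $1$ already says that, near $x^*$, the feasible set does not recede to first order. It is therefore natural to ask how much uniqueness remains for $1<\alpha\le2$.

In this paper we answer this question in terms of the topological dimension, denoted by $\dim$. We treat two hypotheses, and attach an integer $r$ to each.

- **(U)** $F^u$ is strongly monotone on $\mathcal K$, as in [4]. In this case $r=0$.
- **(C)** Each $F_i$ is strongly monotone on $\mathcal K$. In this case $r=m-1$.

For $n\ge r+2$, the largest possible value of $\dim S_\alpha$ under either hypothesis is
$$\begin{cases}r,&\alpha>2,\\[2pt] r+\left\lceil\dfrac{n-1-r}{\alpha}\right\rceil-1,&1<\alpha\le2,\\[6pt] n,&0<\alpha\le1.\end{cases}\tag{3}$$
For instance, under (U) the set $S_2$ can contain a topological $k$-cube, $k\ge1$, if and only if $n\ge2k+2$. In our cube examples under (U), no estimate of the type (2) holds, except possibly at one solution. For $\alpha<2$ their constant $L$ can be arbitrarily small. For $\alpha=2$ it cannot (Remark 5.2).

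The examples are modeled on Whitney's function which is not constant on an arc of critical points [6], and on its quasi-arc version due to Norton [7]. The upper bound uses a density argument familiar from the borderline case of Sard's theorem; see Bates [8].

To make the two bounds meet, we need a bi-Lipschitz embedding of the snowflaked cube $([0,1]^k,\|\cdot\|^{1/\alpha})$ in $\mathbb R^N$ for every $N>\alpha k$. Assouad [9] proved this for $k=1$, and products of his curves give $N=k(\lfloor\alpha\rfloor+1)$. David and Toro [10] obtained $N=k+1$ for $\alpha$ close to $1$. We do not know an earlier proof for the whole range, and we give one using successive corrugations in the spirit of Nash [11]. For $\alpha=2$ it gives $N=2k+1$, whereas products give $3k$.

Section 2 collects the tools. Section 3 proves the upper bounds, Section 4 constructs the embedding, and Section 5 builds the examples.

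## 2. Scalarization and Dimension

Recall that $F$ is strongly monotone with modulus $\mu>0$ on a set if $\langle f^x-f^z,x-z\rangle\ge\mu\|x-z\|^2$ for all $x,z$ in that set and all $f^x\in F(x)$, $f^z\in F(z)$. Let $\Delta$ be the unit simplex of $\mathbb R^m$.

**Lemma 2.1.** ([4], Theorem 2.1) A point $x\in\mathcal K$ belongs to $S$ if and only if there are $f_i^x\in F_i(x)$ and $\lambda^x\in\Delta$ such that $v^x=\sum_i\lambda_i^xf_i^x$ satisfies
$$\langle v^x,y-x\rangle\ge0,\qquad\forall y\in K(x).\tag{4}$$

**Proof.** Sufficiency is immediate. For necessity, separate the convex set $\{(\langle f_i^x,y-x\rangle)_{i=1}^m\mid y\in K(x)\}$ from the open cone $-\operatorname{int}\mathbb R^m_+$. ∎

We write $\mathcal H^s$ for Hausdorff measure, with $\mathcal H^0$ the counting measure, and put $\dim\emptyset=-1$. The following facts are classical.

**Proposition 2.1.** ([12], Chapters III, VI and VII) Let $X$ be a separable metric space and $p\ge0$ an integer.

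1) If $X$ is a countable union of closed sets of dimension at most $p$, then every subset of $X$ has dimension at most $p$.

2) (Szpilrajn) If $\mathcal H^p(X)=0$, then $\dim X\le p-1$.

3) (Hurewicz) Let $X$ be the union of an arbitrary family of closed sets of dimension at most $p$. If each of these sets has a base of open neighborhoods whose boundaries have dimension at most $p-1$, then $\dim X\le p$.

## 3. Upper Bounds for the Solution Set

### 3.1. A Lemma of Sard Type

**Lemma 3.1.** Let $0\le r<N$ be integers and let $\alpha>1$. Assume that

1) $A\subset\mathbb R^N$ is compact, and $d$ is a pseudometric on $A$ with $d(x,z)\le L\|x-z\|^\alpha$;

2) every class $\{z\in A\mid d(x,z)=0\}$ has dimension at most $r$.

Then $\dim A<r+(N-r)/\alpha$, where $A$ carries the Euclidean topology.

**Proof.** For an integer $l\ge1$, say that a compact set $Z\subset A$ has property $(P_l)$ if it has countable covers by subsets $Z_\nu$ for which both $\sup_\nu\operatorname{diam}Z_\nu$ and
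$$\sum_\nu(\operatorname{diam}Z_\nu)^{r+(l-1)\alpha}\,\operatorname{diam}_dZ_\nu\tag{5}$$
are arbitrarily small. Here $0^0=1$. We show by induction on $l$ that $(P_l)$ implies $\dim Z\le r+l-1$.

Fix $x\in Z$ and let $\Sigma_t=\{z\in Z\mid d(x,z)=t\}$. The values of $t$ for which $Z_\nu$ meets $\Sigma_t$ lie in an interval of length $\operatorname{diam}_dZ_\nu$. Integrating in $t$ and applying Fatou's lemma, we obtain
$$\mathcal H^{r+(l-1)\alpha}(\Sigma_t)=0\qquad\text{for almost every }t>0.$$
For such $t$ we have $\dim\Sigma_t\le r+l-2$. If $l=1$, this is Proposition 2.1(2). If $l\ge2$, assumption 1) shows that $\Sigma_t$ has property $(P_{l-1})$, and the induction hypothesis applies.

The sets $\{z\in Z\mid d(x,z)<t\}$ are open in $Z$ and have boundaries in $\Sigma_t$. By compactness, they form a base of neighborhoods of the class of $x$ in $Z$. Proposition 2.1(3) now gives $\dim Z\le r+l-1$.

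It remains to verify $(P_l)$ for $A$ with $l=\lceil(N-r)/\alpha\rceil$. Cover $A$ by the sets $A\cap Q$, where $Q$ runs over the closed dyadic cubes of side $\varepsilon\le1$. Define $w_\varepsilon=\varepsilon^{-\alpha}\operatorname{diam}_d(A\cap Q)$ on the interior of $Q$, with value $0$ if $A\cap Q=\emptyset$. Since $r+(l-1)\alpha\ge N-\alpha$, the sum (5) is at most a constant times $\int w_\varepsilon$. The functions $w_\varepsilon$ are uniformly bounded, vanish outside a fixed ball, and tend to zero off $A$.

Let $x$ be a Lebesgue density point of $A$ lying on no dyadic hyperplane, and fix an integer $J\ge1$. For small $\varepsilon$, every point of the cube $Q$ containing $x$ is within $\varepsilon/J$ of $A$. Hence any two points of $A\cap Q$ are joined by a chain in $A$ with $J$ steps, each of length at most $(\sqrt N+2)\varepsilon/J$. The triangle inequality for $d$ yields
$$w_\varepsilon(x)\le L(\sqrt N+2)^\alpha J^{1-\alpha}.$$
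As $J$ is arbitrary and $\alpha>1$, we have $w_\varepsilon\to0$ almost everywhere. Dominated convergence proves $(P_l)$, so $\dim A\le r+l-1<r+(N-r)/\alpha$. ∎

### 3.2. The Dimension Bound

No continuity of the maps $F_i$ is needed below.

**Theorem 3.1.** Assume that

1) the maps $F_i$ have nonempty compact convex values, and $K$ has closed convex values;

2) either (U) holds and $r=0$, or (C) holds and $r=m-1$.

If $\alpha>2$, then $S_\alpha$ is a countable union of Lipschitz images of subsets of an $r$-dimensional simplex, and $\dim S_\alpha\le r$. In particular, $S_\alpha$ is then countable under (U).

If $1<\alpha\le2$ and $n\ge r+2$, then
$$\dim S_\alpha<r+\frac{n-1-r}{\alpha}.\tag{6}$$

**Proof.** For each $x\in S_\alpha$ fix $f_i^x$, $\lambda^x$ and $v^x$ as in Lemma 2.1. Split $S_\alpha$ into countably many sets $E$, each associated with an integer $M\ge1$, so that:

- for $x\in E$ we have $\|f_i^x\|\le M$ for all $i$, and (1) holds at $x$ with $L=M$ and $\delta=1/M$;
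- $\operatorname{diam}E<1/M$;
- either $v^x=0$ on $E$, or there is a unit vector $e$ such that $v^x\ne0$ and $\big\|v^x/\|v^x\|-e\big\|\le1/4$ on $E$.

By further subdivision we may make $\operatorname{diam}E$ as small as we wish in terms of $M$, $\alpha$ and the modulus $\mu$. Fix such a set $E$ and define on it the pseudometric
$$d(x,z)=\sup_{y\in E}\big|\operatorname{dist}(y,K(x))-\operatorname{dist}(y,K(z))\big|.$$
For $x,y\in E$, the projection of $y$ onto $K(x)$ is within $\|y-x\|<1/M$ of $x$, because $x\in K(x)$. Apply (1) to this projection, and then exchange $x$ and $z$. This gives
$$d(x,z)\le M\|x-z\|^\alpha.\tag{7}$$
Taking $y=z$ shows that $\operatorname{dist}(z,K(x))\le d(x,z)$. Hence (4) implies
$$\langle v^x,z-x\rangle\ge-\|v^x\|\,d(x,z).\tag{8}$$

Under (C) put $\ell(x)=\lambda^x$, and under (U) let $\ell$ be constant. In both cases $\ell$ takes values in an $r$-dimensional simplex, and
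$$\langle v^x-v^z,x-z\rangle\ge\mu\|x-z\|^2-M\|\ell(x)-\ell(z)\|_1\|x-z\|.$$
Under (U) this follows from $v^x-v^z=\sum_{i,j}\lambda_i^x\lambda_j^z(f_i^x-f_j^z)$. Under (C) it follows from $v^x-v^z=\sum_i\lambda_i^x(f_i^x-f_i^z)+\sum_i(\lambda_i^x-\lambda_i^z)f_i^z$. Using (8) for both orders of $x$ and $z$, we get
$$\mu\|x-z\|^2\le2M\,d(x,z)+M\|\ell(x)-\ell(z)\|_1\|x-z\|.\tag{9}$$
The term $2M\,d(x,z)$ can be omitted if $v^x=0$ on $E$.

*Case 1: $\alpha>2$, or $v^x=0$ on $E$.* If $\alpha>2$ and $E$ is small, then $2M\,d(x,z)\le\frac\mu2\|x-z\|^2$ by (7). So in either situation
$$\|x-z\|\le(2M/\mu)\|\ell(x)-\ell(z)\|_1.$$
Thus $E$ is a Lipschitz image of $\ell(E)$, and $\overline E$ is a Lipschitz image of $\overline{\ell(E)}$. Consequently $\mathcal H^{r+1}(\overline E)=0$ and $\dim\overline E\le r$.

*Case 2: $1<\alpha\le2$ and $v^x\neq0$ on $E$.* If $E$ is small, then $d(x,z)\le\|x-z\|/4$ by (7). Inequality (8) gives $\langle e,z-x\rangle\ge-\|x-z\|/2$, and by symmetry
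$$|\langle e,z-x\rangle|\le\|x-z\|/2.$$
The orthogonal projection onto $e^\perp$ therefore maps $\overline E$ in a bi-Lipschitz way onto a compact subset of $\mathbb R^{n-1}$.

Extend $d$ to $\overline E$ by uniform continuity. For $x\in\overline E\setminus E$, define $\ell(x)$ as a cluster point of $\ell(x_j)$ for some sequence $x_j\to x$ in $E$. Inequalities (7) and (9) persist on $\overline E$. By (9), each class $\{z\in\overline E\mid d(x,z)=0\}$ is a Lipschitz image of a subset of the simplex, so it has dimension at most $r$. Lemma 3.1 with $N=n-1$ gives $\dim\overline E<r+(n-1-r)/\alpha$.

Both assertions follow by applying Proposition 2.1(1) to the union of the sets $\overline E$. ∎

**Corollary 3.1.1.** Under (U), the set $S_\alpha$ is totally disconnected if $n=2$ and $\alpha>1$, and also if $n=3$ and $\alpha\ge2$.

## 4. Snowflaked Cubes in the Least Dimension

### 4.1. A Folded Curve

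We begin with a curve that packs a great length into a thin tube while staying away from itself.

**Lemma 4.1.** For each integer $q\ge1$ there are constants $c_0\in(0,1]$ and $C_0$ with the following property. For arbitrarily large $\Lambda$ there is a $C^1$, piecewise smooth, unit speed curve $\gamma:\mathbb R\to\mathbb R^{1+q}$ with $\|\gamma''\|\le1$ such that $p(\tau)=\gamma(\tau)-(\tau/\Lambda)e_1$ satisfies $\|p\|\le C_0\Lambda^{1/q}$, and
$$\|\gamma(\tau)-\gamma(\tau')\|\ge c_0\max\Big\{\min\{|\tau-\tau'|,1\},\ \frac{|\tau-\tau'|}{\Lambda}\Big\}.\tag{10}$$

**Proof.** Take a large integer $b$ and a path of unit lattice steps visiting each point of $\{1,\dots,b\}^q$ once. In $\mathbb Z\times\{1,\dots,b\}^q$, traverse the even layers along this path and the odd layers along its reverse. Pass from each layer to the next by one step in the direction $e_1$. Dilate the resulting self-avoiding polygon by $4$, and round each corner by a quarter circle of radius $1$.

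Cut the curve at the midpoints of the edges. This produces one piece for each vertex, of length $4$ or $2+\pi/2$. Consecutive layers are mirror images, so the pieces of each layer have the same total length. Call it $4\Lambda$; then $b^q/2\le\Lambda\le b^q$.

Parametrize the curve by arc length so that layer $j$ corresponds to $[4j\Lambda,4(j+1)\Lambda]$. The first coordinate of $p$ is then at most $6$ in absolute value, and the others are at most $4b$. This proves the bound on $p$.

Before rounding, nonconsecutive pieces are at distance at least $2$. Each rounded piece lies within $1-1/\sqrt2$ of the original one, so they remain at distance at least $1$. The union of two consecutive pieces is congruent to one of finitely many embedded $C^1$ arcs. Hence $\|\gamma(\tau)-\gamma(\tau')\|\ge c\min\{|\tau-\tau'|,1\}$, with $c>0$ independent of $b$.

If $|\tau-\tau'|\le24\Lambda$, then $|\tau-\tau'|/\Lambda\le24\min\{|\tau-\tau'|,1\}$. Otherwise the first coordinates of $\gamma(\tau)$ and $\gamma(\tau')$ differ by at least $|\tau-\tau'|/(2\Lambda)$. This proves (10). ∎

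### 4.2. The Embedding

**Theorem 4.1.** Let $\alpha>1$, and let $k,N$ be positive integers with $N>\alpha k$. Then there are $\Phi:[0,1]^k\to\mathbb R^N$ and $c,C>0$ such that
$$c\|s-t\|^{1/\alpha}\le\|\Phi(s)-\Phi(t)\|\le C\|s-t\|^{1/\alpha},\qquad\forall s,t\in[0,1]^k.\tag{11}$$

**Proof.** We fold the $k$ coordinate directions in turn along the curve of Lemma 4.1. Each fold is placed in an exactly orthogonal frame, which keeps the distortion from accumulating.

*Step 1: parameters.* Apply Lemma 4.1 with $q=N-k$, and put
$$\beta=\Lambda^{1/(k(\alpha-1))},\qquad\rho_j=\beta^{-j},\qquad\varepsilon=\frac{\sup\|p\|}{\beta},\qquad\eta=\frac{c_0}{8k}.$$
Since $q>k(\alpha-1)$, we have $\varepsilon\to0$ as $\Lambda\to\infty$. Fix $\Lambda\ge2$ so large that
$$\beta\ge2/\eta,\qquad\varepsilon\le c_0^2/(64k^2).\tag{12}$$
Let $U(\tau)$ solve $U'=(\gamma''\gamma'^{\,T}-\gamma'\gamma''^{\,T})U$, with $U(0)$ orthogonal and $U(0)e_1=\gamma'(0)$. Then $U$ is orthogonal, $Ue_1=\gamma'$, and $\|U'\|\le1$ in the operator norm.

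*Step 2: construction.* For $j\ge1$ let $i(j)\in\{1,\dots,k\}$ be congruent to $j$ modulo $k$. Identify $\mathbb R^{1+q}$ with the span of $e_{i(j)},e_{k+1},\dots,e_N$, in this order. Denote the resulting copies of $\gamma,p,U$ by $\gamma_j,p_j,U_j$, and let $U_j$ fix the remaining coordinate vectors.

For $1\le l\le k$ put $a_{0,l}=1$. Let $a_{j,l}=\Lambda a_{j-1,l}$ if $l=i(j)$, and $a_{j,l}=a_{j-1,l}$ otherwise. For $s\in\mathbb R^k$ put
$$\tau_j(s)=\frac{a_{j,i(j)}\,s_{i(j)}}{\rho_j},\qquad|s|_j=\Big(\sum_{l=1}^ka_{j,l}^2s_l^2\Big)^{1/2}.$$
Starting from $\Phi_0(s)=(s,0)$ and $R_0=I$, define
$$\Phi_j(s)=\Phi_{j-1}(s)+\rho_jR_{j-1}(s)\,p_j(\tau_j(s)),\qquad R_j(s)=R_{j-1}(s)\,U_j(\tau_j(s)).$$
These maps are Lipschitz and piecewise smooth, and each $R_j(s)$ is orthogonal. Since $\|\Phi_j-\Phi_{j-1}\|\le\varepsilon\rho_{j-1}$, the maps $\Phi_j$ converge uniformly to a map $\Phi$ with
$$\|\Phi-\Phi_j\|\le2\varepsilon\rho_j.\tag{13}$$

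*Step 3: derivatives.* The product rule gives $\|\partial_lR_j\|\le\sum_{\nu\le j}a_{\nu,l}/\rho_\nu\le2a_{j,l}/\rho_j$. Therefore
$$\|R_j(s)-R_j(t)\|\le2k\,|s-t|_j/\rho_j.\tag{14}$$
Put $G_{j,l}=\partial_l\Phi_j-a_{j,l}R_je_l$, so that $G_{0,l}=0$. For $l=i(j)$ we have $p_j'=U_je_l-e_l/\Lambda$. For $l\ne i(j)$ we have $U_je_l=e_l$ and $\partial_l\tau_j=0$. In both cases,
$$G_{j,l}=G_{j-1,l}+\rho_j(\partial_lR_{j-1})\,p_j(\tau_j).$$
The last term has norm at most $2\varepsilon a_{j-1,l}$. The sequence $(a_{\nu,l})_\nu$ takes each power of $\Lambda\ge2$ at most $k$ times, so
$$\|G_{j,l}\|\le2\varepsilon\sum_{\nu<j}a_{\nu,l}\le4k\varepsilon\,a_{j,l}.\tag{15}$$

*Step 4: separation.* We prove by induction that
$$\|\Phi_j(s)-\Phi_j(t)\|\ge\frac{c_0}{2}\min\{|s-t|_j,\rho_j\},\qquad\forall s,t\in\mathbb R^k.\tag{16}$$
This is clear for $j=0$. Let $j\ge1$, $h=s-t$ and $D=|h|_{j-1}$.

If $D\ge\eta\rho_{j-1}$, the induction hypothesis and (12) give
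$$\|\Phi_j(s)-\Phi_j(t)\|\ge\Big(\frac{c_0\eta}{2}-2\varepsilon\Big)\rho_{j-1}\ge\frac{c_0\eta}{4}\rho_{j-1}\ge\frac{c_0}{2}\rho_j.$$

Now let $D<\eta\rho_{j-1}$, and write $R=R_{j-1}(t)$ and $i=i(j)$. Integrating along the segment from $t$ to $s$ and using (14) and (15), we find
$$\Big\|\Phi_{j-1}(s)-\Phi_{j-1}(t)-R\sum_la_{j-1,l}h_le_l\Big\|\le(2k\eta+4k^2\varepsilon)D.$$
By (14) we also have $\|\rho_j(R_{j-1}(s)-R)\,p_j(\tau_j(s))\|\le2k\varepsilon D$. Since $\rho_j(\tau_j(s)-\tau_j(t))/\Lambda=a_{j-1,i}h_i$, it follows that
$$\|\Phi_j(s)-\Phi_j(t)-Rw\|\le(2k\eta+6k^2\varepsilon)D\le\frac{c_0}{2}D,\tag{17}$$
where
$$w=\sum_{l\ne i}a_{j,l}h_le_l+\rho_j\big(\gamma_j(\tau_j(s))-\gamma_j(\tau_j(t))\big).$$
The two summands of $w$ are orthogonal. By (10), the norm of the second is at least $c_0a_{j-1,i}|h_i|$, and also at least $c_0\min\{a_{j,i}|h_i|,\rho_j\}$. Hence
$$\|w\|\ge c_0D\qquad\text{and}\qquad\|w\|\ge c_0\min\{|h|_j,\rho_j\}.$$
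The first inequality and (17) give $\|\Phi_j(s)-\Phi_j(t)\|\ge\|w\|/2$. The second then gives (16).

*Step 5: the exponent.* Let $s\ne t$ in $[0,1]^k$ and $h=s-t$. Each $a_{j,l}$ is within a factor $\Lambda$ of $\Lambda^{j/k}=\rho_j^{1-\alpha}$. Thus $|h|_j/\rho_j$ is within a factor $\Lambda$ of $\|h\|\rho_j^{-\alpha}$.

Let $j\ge0$ be the least index with $|h|_j\ge\rho_j$. Then $|h|_j\le\max\{\Lambda\beta,\sqrt k\}\,\rho_j$, so $\rho_j$ is comparable to $\|h\|^{1/\alpha}$ with constants independent of $s,t$. By (13), (15) and (16),
$$\Big(\frac{c_0}{2}-4\varepsilon\Big)\rho_j\le\|\Phi(s)-\Phi(t)\|\le2k|h|_j+4\varepsilon\rho_j.$$
As $4\varepsilon\le c_0/4$, this proves (11). ∎

**Remark 4.1.** The condition $N>\alpha k$ is necessary. To see this, apply Lemma 3.1 with $r=0$ to $A=\Phi([0,1]^k)$ and $d(\Phi(s),\Phi(t))=\|s-t\|$.

## 5. Sharpness of the Assumption "α > 2"

We now realize the cubes of Section 4 as solution sets. The Hausdorff distance is denoted by $d_H$.

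**Theorem 5.1.** Let $1<\alpha\le2$, and let $k\ge1$ and $r\ge0$ be integers with $\alpha k<n-1-r$. Let $F_i(x)=\{x-u_i\}$, where the list $u_1,\dots,u_m$ consists of $0$ and the last $r$ coordinate vectors of $\mathbb R^n$, with repetitions allowed. Then there is $K:\mathbb R^n\rightrightarrows\mathbb R^n$ with the following properties.

1) $K$ is Lipschitz with respect to $d_H$, and its values are compact convex sets with nonempty interior.

2) $S$ is homeomorphic to $[0,1]^{k+r}$.

3) There is $L>0$ such that
$$d_H(K(x),K(x^*))\le L\|x-x^*\|^\alpha,\qquad\forall x^*\in S,\ \forall x\in\mathbb R^n.$$
In particular $S_\alpha=S$. If $\alpha<2$, then $L>0$ may be prescribed in advance.

4) If $r=0$, then for all $x^*\in S$ except one, and all $\delta>0$, the set $S\cap K(x^*)\cap B(x^*,\delta)$ contains a homeomorphic copy of $[0,1]^k$.

**Proof.** Suppose first that $r=0$. Then $x\in S$ if and only if $x$ is the point of least norm in $K(x)$.

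*Step 1: the intended solutions.* Take $\Phi$ from Theorem 4.1 with $N=n-1$, and define the unit vectors
$$\omega(s)=(\omega'(s),\omega_n(s))=\Big(\kappa\Phi(s),\sqrt{1-\kappa^2\|\Phi(s)\|^2}\Big).$$
Because $\alpha\le2$, we can fix $\kappa>0$ so small that, on $[0,1]^k$,
$$\omega_n(s)\ge\tfrac12,\qquad\|\omega(s)-\omega(t)\|^2\le\tfrac12\|s-t\|_1.\tag{18}$$
Let $P=[0,\sigma]^k$ with $0<\sigma\le1/k$. For $s\in P$ put
$$\chi(s)=1+s_1+\dots+s_k\in[1,2],\qquad\xi(s)=\chi(s)\,\omega(s).$$
Projection onto the unit ball is nonexpansive, so $\|\xi(s)-\xi(t)\|\ge\|\omega(s)-\omega(t)\|$. By (11) there is $C_1$, independent of $\sigma$, such that
$$\|s-t\|_1\le C_1\|\xi(s)-\xi(t)\|^\alpha.\tag{19}$$
Thus $\xi$ is a homeomorphism of $P$ onto its image.

*Step 2: the feasible sets.* For $s\in P$ let
$$Q(s)=\Big\{y=(y',y_n)\ \Big|\ \|y'\|\le2,\ y_n\le9,\ \langle\omega(t),y\rangle\ge\chi(s)-\tfrac12\|s-t\|_1\ \ \forall t\in P\Big\}.$$
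The last condition reads $y_n\ge\phi_s(y')$, where
$$\phi_s(y')=\max_{t\in P}\frac{\chi(s)-\frac12\|s-t\|_1-\langle\omega'(t),y'\rangle}{\omega_n(t)}.$$
For $\|y'\|\le2$ we have $\phi_s\le8$ and $|\phi_s-\phi_{\tilde s}|\le3\|s-\tilde s\|_1$. Hence $Q(s)$ is compact and convex with nonempty interior, and
$$d_H(Q(s),Q(\tilde s))\le3\|s-\tilde s\|_1.\tag{20}$$
By (18),
$$\langle\omega(t),\xi(s)\rangle=\chi(s)-\tfrac12\chi(s)\|\omega(s)-\omega(t)\|^2\ge\chi(s)-\tfrac12\|s-t\|_1,$$
so $\xi(s)\in Q(s)$. The constraint with $t=s$ shows that $\xi(s)$ is the point of least norm in $Q(s)$.

*Step 3: the constraint map.* Define $\psi:\mathbb R^n\to P$ by
$$\psi_l(x)=\min\Big\{\sigma,\ \min_{t\in P}\big(t_l+2C_1\|x-\xi(t)\|^\alpha\big)\Big\},\qquad l=1,\dots,k.$$
This map is locally Lipschitz and constant outside a bounded set, hence Lipschitz. By (19) and $\alpha\le2$,
$$|s_l-t_l|\le2C_1\big(\|x-\xi(s)\|^\alpha+\|x-\xi(t)\|^\alpha\big).$$
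This bounds $\psi_l(x)$ from below, and the choice $t=s$ bounds it from above. We obtain
$$|\psi_l(x)-s_l|\le2C_1\|x-\xi(s)\|^\alpha,\qquad\forall x\in\mathbb R^n,\ \forall s\in P.\tag{21}$$
In particular $\psi(\xi(s))=s$.

Set $K(x)=Q(\psi(x))$. Property 1) follows from Step 2. A point $x$ is a solution exactly when $x=\xi(\psi(x))$, that is, when $x\in\xi(P)$. This proves 2). Inequalities (20) and (21) give 3) with $L=6kC_1$.

If $\alpha<2$, perform the construction with an exponent $\alpha'\in(\alpha,2]$ for which still $\alpha'k<n-1$. It gives a constant $L'$ independent of $\sigma$. By (20) we also have $d_H(K(x),K(x^*))\le3k\sigma$. Therefore
$$d_H(K(x),K(x^*))\le(L')^{\alpha/\alpha'}(3k\sigma)^{1-\alpha/\alpha'}\|x-x^*\|^\alpha,$$
and the coefficient tends to zero with $\sigma$.

*Step 4: solutions inside $K(x^*)$.* Let $x^*=\xi(s)$ with $s\ne(\sigma,\dots,\sigma)$. The set
$$W=\{\tilde s\in P\mid\chi(\tilde s)-\chi(s)>\tfrac12\|\tilde s-s\|_1\}$$
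is relatively open in $P$. It has $s$ in its closure, since some coordinate of $s$ can be increased. Hence $W$ contains $k$-cubes arbitrarily close to $s$. For $\tilde s\in W$ the triangle inequality gives $Q(\tilde s)\subset Q(s)$, so $\xi(\tilde s)\in K(x^*)$. This proves 4).

*Step 5: the case $r>0$.* Let $K'$ be the map just constructed in $\mathbb R^{n-r}$, with solution set $S'$. Put $K(x',x'')=K'(x')\times[0,1]^r$. By Lemma 2.1, $x$ is a solution exactly when it is the projection onto $K(x)$ of a point of $\operatorname{conv}\{u_1,\dots,u_m\}$. So $S$ is the product of $S'$ and an $r$-dimensional simplex, and 1) to 3) follow. ∎

**Corollary 5.1.1.** For $n\ge r+2$, the largest possible value of $\dim S_\alpha$, under (U) and under (C) respectively, is given by (3).

**Proof.** The criteria in Theorem 5.1 satisfy (U) when $r=0$, and (C) when $m=r+1$. With these criteria and $K\equiv\mathbb R^n$, the set $S_\alpha$ is an $r$-dimensional simplex for every $\alpha$. Together with Theorems 3.1 and 5.1, this settles the case $\alpha>1$. For $\alpha\le1$, the map $K(x)=\{x\}$ gives $S_\alpha=\mathbb R^n$. ∎

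**Corollary 5.1.2.** In Theorem 5.1 with $r=0$, let $x^*$ be any solution other than the exceptional one, and let $g$ be any gap function. There are no $\delta>0$ and no function $\Psi$ with $\Psi(0)=0$ such that
$$\|x-x^*\|\le\Psi(g(x)),\qquad\forall x\in\mathcal K\cap K(x^*)\cap B(x^*,\delta).$$

**Proof.** By property 4), this set contains solutions other than $x^*$, and a gap function vanishes at every solution. ∎

**Remark 5.1.** Countability and local uniqueness fail at $\alpha=2$ in every dimension $n\ge2$, including those in which arcs are excluded. Let $P_0$ be the Cantor set of sums $\sum_{j\ge1}b_j9^{-j}$ with $b_j\in\{0,1\}$. The map
$$\Phi\Big(\sum_jb_j9^{-j}\Big)=\sum_jb_j3^{-j}\in\mathbb R\subset\mathbb R^{n-1}$$
satisfies (11) on $P_0$ with $\alpha=2$. Repeat Steps 1 to 3 of the proof of Theorem 5.1 with $k=\sigma=1$, letting $t$ range over $P_0$ only. The sets $Q(s)$ are still defined for all $s\in[0,1]$. We obtain a Lipschitz map $K$ with $\xi(P_0)\subset S_2$. As in Step 4, $\xi(P_0)\subset K(\xi(0))$, so (2) fails at $\xi(0)$.

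**Remark 5.2.** For $\alpha=2$, the constant $L$ in these counterexamples cannot be small, as the argument of [4] shows. Assume (U), let (1) hold at $x^*\in S$ with $\alpha=2$, and let $M$ bound $F^u$ on $B(x^*,\delta)$. For $x\in\mathcal K\cap K(x^*)\cap B(x^*,\delta)$, choose $y\in K(x)$ with $\|y-x^*\|\le L\|x-x^*\|^2$. Every $f\in F^u(x)$ then satisfies
$$\langle f,x-y\rangle=\langle f-v^{x^*},x-x^*\rangle+\langle v^{x^*},x-x^*\rangle+\langle f,x^*-y\rangle\ge(\mu-ML)\|x-x^*\|^2.$$
Thus the classical gap function of [4] still gives a square root error bound on this set when $ML<\mu$. By Theorem 5.1(3), no smallness condition on $L$ restores the bound when $1<\alpha<2$ and $n\ge3$.
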